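# A Sharp Feasibility Threshold for Network-Constrained Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Network-constrained matching requires all units in a matched set to be far apart in a network. Dong and Lee (2026) search for such designs by mixed-integer programming, with no guarantee that one exists. We determine how large a study must be for existence to be guaranteed. Suppose that each unit is close to at most $\Delta\ge1$ others and that there are $k$ controls per treated unit. A separated $1{:}k$ design that discards no one always exists if the number of treated units is at least $\Delta+1+\lceil(\Delta-1)/k\rceil$, and it may fail to exist for every smaller number. Larger matched sets are therefore easier to separate than pairs. The design can be found in polynomial time. The result follows from a rooted extension of the Hajnal–Szemerédi theorem, in which every color class must contain its own specified vertex and have a prescribed size. We also give the exact threshold for nearly equal set sizes, bound the covariate cost of separating an existing design, and describe how calipers change the threshold.

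## 1 Introduction

### 1.1 Network separation in matched designs

When study participants belong to one social network, units with similar covariates are often near each other in that network. Matching on covariates may then place dependent units in the same matched set. Dong and Lee (2026) proposed *dual-penalty matching* to prevent this. It minimizes covariate dissimilarity while requiring any two units in a set, from the same arm or from different arms, to be at network distance greater than a threshold $\kappa$. Their analysis uses this separation. Their central limit theorem also requires the matched sets to have bounded size.

### 1.2 Challenges of separating matched sets of controlled size

These two requirements compete. A set with $k$ controls contains $\binom{k+1}{2}$ pairs that must be separated. If every control must be used and the set sizes are fixed, a control that cannot join an unfilled set must displace another control, which must in turn be placed elsewhere.

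Dong and Lee note that increasing $\kappa$ reduces the number of feasible matches, but they give no condition under which a feasible design remains. Searching for one is expensive: with $\kappa=4$, their Framingham Heart Study program has about 33 million constraints. We ask how many treated units guarantee a separated design with prescribed set sizes, and whether such a design can be found without integer programming.

### 1.3 Contributions

First, we answer both questions. Suppose that each control is close to at most $\Delta$ units and that each treated unit has at least $k(\Delta+1)-1$ eligible controls. Then any set sizes of at most $k$ controls can be attained in polynomial time, provided there are enough controls in total. The number $k(\Delta+1)-1$ cannot be reduced.

Second, we derive exact thresholds for designs that retain every unit, with equal, nearly equal, or unrestricted set sizes.

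Third, we show that any $1{:}k$ design with enough treated units can be separated without changing the matched sample, at a controlled cost in covariate distance. We also give a guarantee under calipers.

Section 2 describes earlier work and the setting. Section 3 states the feasibility results, Section 4 treats covariate similarity, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Background and problem set-up

### 2.1 Literature review

A separated design is a coloring of the graph of close pairs. Hajnal and Szemerédi (1970) proved that a graph with $k(\Delta+1)$ vertices and maximum degree at most $\Delta$ can be partitioned into $\Delta+1$ independent sets of size $k$. Kierstead and Kostochka (2008) gave a short proof, and Kierstead et al. (2010) gave a fast algorithm. Another short proof appeared recently (arXiv:2612.15724). Birken (2026) extended the theorem to arbitrary prescribed class sizes of at most $k$. These results do not control which vertices share a class, so a class may contain several treated units or none.

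Results that do provide such control need more treated units. The strong coloring theorem of Haxell (2004) yields a separated $1{:}k$ design with $3\Delta-1$ treated units. Improved strong coloring bounds could not go below $2\Delta$, because they would also apply to pair matching. Theorem 1.8 of Barman and Viswanathan (2026) yields a design in polynomial time with $(6+4/k)\Delta$ treated units.

To our knowledge, the exact threshold was known only for $k=1$, where it follows from Hall's theorem, and for $k=2$. In the latter case, Egawa et al. (2003) proved that a graph with $3r$ vertices and minimum degree at least $(7r-2)/3$ can be partitioned into triangles, each containing one of $r$ specified vertices. Theorem 1 below contains these two cases, the Hajnal–Szemerédi theorem, and Birken's theorem.

### 2.2 Notation

Let $\mathcal T$ and $\mathcal C$ be the sets of treated and control units, with sizes $n_t$ and $n_c$, and let $n=n_t+n_c$. Distinct units $i$ and $j$ are *close* if their network distance satisfies $d_{ij}\le\kappa$. The controls *eligible* for $t\in\mathcal T$ are
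$$\mathcal C_t=\{c\in\mathcal C:d_{tc}>\kappa\}.$$

A *design* assigns disjoint sets of controls $S_t$ to the treated units. It is *separated* if no set $S_t\cup\{t\}$ contains a close pair. It is a $1{:}k$ design if $|S_t|=k$ for every $t$. Separation is the dual-penalty requirement of Dong and Lee for sets with one treated unit.

Our guarantees hold for any symmetric closeness relation, and hence for every $\kappa$. Our counterexamples are networks with $\kappa=1$. They carry over to any integer $\kappa$ if each tie is replaced by a path of length $\kappa$ through individuals outside the sample.

### 2.3 Conditions

Fix integers $\Delta\ge0$ and $k\ge1$.

**Condition 1** (Bounded closeness). Every control is close to at most $\Delta$ other units, counting both arms.

**Condition 2** (Sufficient eligibility). Every treated unit $t$ satisfies $|\mathcal C_t|\ge k(\Delta+1)-1$.

Both conditions can be checked by counting. Neither restricts closeness between treated units, and a treated unit may be close to far more than $\Delta$ controls.

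## 3 Feasibility of dual-penalty matching

### 3.1 Designs with prescribed set sizes

**Theorem 1** (Rooted Hajnal–Szemerédi theorem). *Suppose that Conditions 1 and 2 hold. Let $k_t\in\{0,\ldots,k\}$, $t\in\mathcal T$, satisfy $\sum_tk_t\le n_c$. Then there is a separated design with $|S_t|=k_t$ for every $t$, and it can be found in time polynomial in $n$.*

*The bound in Condition 2 is sharp. For all $k,\Delta\ge1$ and $n_t\ge\Delta+1$, there is a network with $n_c=kn_t$ that satisfies Condition 1 and $\min_t|\mathcal C_t|\ge k(\Delta+1)-2$ but has no separated $1{:}k$ design.*

Taking the treated units to be isolated recovers the theorems of Hajnal and Szemerédi and of Birken. The proof is given in Supplementary Material S1.1 and S1.2 and does not assume either result.

### 3.2 Designs that retain every unit

Define
$$n^*(k,\Delta)=\Delta+1+\left\lceil\frac{\Delta-1}{k}\right\rceil .$$

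**Corollary 1** (Equal set sizes). *Let $\Delta\ge1$ and $n_c=kn_t$, and suppose that every unit is close to at most $\Delta$ others. If $n_t\ge n^*(k,\Delta)$, a separated $1{:}k$ design exists. For every $1\le n_t<n^*(k,\Delta)$, some such network has none.*

For $\Delta\ge2$, the threshold falls from $2\Delta$ at $k=1$ to $\Delta+2$ at $k\ge\Delta-1$. For example:

| Controls per set, $k$ | 1 | 2 | 3 | 5 | 10 | $\ge19$ |
|---|---|---|---|---|---|---|
| $n^*(k,20)$ | 40 | 31 | 28 | 25 | 23 | 22 |

In the complement graph, Corollary 1 has the following form. A graph with $(k+1)r$ vertices and minimum degree at least
$$\frac{(k^2+k+1)r-2}{k+1}$$
can be partitioned into cliques of size $k+1$, each containing exactly one of any $r$ specified vertices. Setting $k=2$ gives the bound of Egawa et al.

In practice, $n_c$ is rarely a multiple of $n_t$. The threshold can still be determined exactly.

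**Corollary 2** (Nearly equal set sizes). *Suppose that Condition 1 holds with $\Delta\ge1$ and that $s=n_t-\Delta-1\ge0$. Write $n_c=kn_t+e$ with $k\ge1$ and $0\le e<n_t$, and put*
$$D^*=\begin{cases}ks+e+1,& e\le s+1,\\ ks+s+1,& e\ge s+2.\end{cases}$$
*If every treated unit is close to at most $D^*$ controls, there is a separated design that uses every control and has $|S_t|\in\{k,k+1\}$ for all $t$. The statement is false with $D^*+1$ in place of $D^*$.*

For comparison, consider full matching without size restrictions, in which each set has one unit from one arm and at least one from the other.

**Proposition 1** (Unrestricted full matching). *Suppose that every unit is close to at most $\Delta$ others. If $\min(n_t,n_c)\ge\Delta+1$, there is a full matching of all units in which no set contains a close pair. This bound is sharp.*

Thus, when $n_c=kn_t$, requiring equal set sizes raises the threshold by exactly $\lceil(\Delta-1)/k\rceil$ treated units. Supplementary Material S1.3 proves these three statements.

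### 3.3 Computation

The algorithm fills one vacancy at a time. Its first two steps follow Kierstead and Kostochka (2008). It shifts controls along paths of matched sets, and it isolates a group of sets that can reach the vacancy through only one exit.

Their proof then uses a count in which every outside vertex is blocked from each set by a vertex that can be exchanged. That count fails here, because the blocking unit may be the treated unit, which cannot leave its set. We instead assign a cost to placing each control in each set of the group. Unless the vacancy can be filled, *every* set in the group contains a control that can move to a cheaper set. These moves contain a cycle, and rotating controls around it lowers the total cost. This is the new step of the proof.

### 3.4 Illustrative examples

Let $k=\Delta=2$, so that $n^*=4$. Consider three treated units $t_1,t_2,t_3$ and six controls. Controls $c_1$ and $c_2$ are each tied to both $t_1$ and $t_2$, controls $c_3,c_4,c_5$ form a triangle, and there are no other ties. Both $c_1$ and $c_2$ must be matched to $t_3$, which fills that set. The triangle must then be divided between two sets, which is impossible. With four treated units and eight controls, no network of maximum degree two causes such a failure.

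The Framingham cohort analyzed by Dong and Lee has $n_t=371$ and $n_c=1976$, so $k=5$ and $e=121$. By Corollary 2, any cohort of these sizes in which each unit is close to at most 317 others has a separated design that retains everyone and gives each treated unit five or six controls. The guarantee fails at 318. Dong and Lee do not report the maximum number of close units for the values of $\kappa$ they use, so we make no claim about their particular network.

## 4 Covariate similarity under network separation

### 4.1 Separating an existing design

Let $\rho$ be a distance between units that depends on their covariates and satisfies the triangle inequality. The square root of the quadratic Mahalanobis dissimilarity is one example. Because $n^*$ does not grow with the sample size, Corollary 1 can be applied within small groups of similar treated units.

**Corollary 3** (Covariate cost). *Suppose that every unit is close to at most $\Delta\ge1$ others and that $n_t\ge n^*=n^*(k,\Delta)$. Let $r$ be the smallest radius such that every treated unit has at least $n^*$ treated units, itself included, within $\rho$-distance $r$.*

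*Any $1{:}k$ design can be converted in polynomial time into a separated $1{:}k$ design on the same units, so that the distance from each control to its treated unit increases by at most $4r$. For every $k$ and $\Delta$, there are instances with $r>0$ in which an increase of $r$ is unavoidable.*

The matched sample is unchanged, so every marginal balance statistic is preserved exactly. If the original design matches exactly within strata that each contain at least $n^*$ treated units, it remains exact. The grouping used in the proof is the threshold blocking idea of Higgins et al. (2016).

### 4.2 Matching within calipers

A caliper may forbid almost all treated–control pairs, so these exclusions cannot usefully be counted in $\Delta$. Call a pair *allowed* if it is within the caliper and is not close. A natural replacement for Condition 2 is that the controls can be spread thinly over the allowed pairs.

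**Theorem 2** (Feasibility within calipers). *Suppose that every control is close to at most $\Delta\ge1$ other controls. Let $k_t$ be integers, and let $x_{tc}\ge0$ be weights supported on allowed pairs, with*
$$\sum_tx_{tc}=1\ \ \text{for all }c,\qquad \sum_cx_{tc}=k_t\ \ \text{for all }t,\qquad x_{tc}\le\frac1{2\Delta}.$$
*Then there is a separated design with $|S_t|=k_t$ that uses only allowed pairs. For every $\Delta$, the statement is false with $2\Delta-1$ in place of $2\Delta$, even when all $k_t$ are equal.*

The hypothesis can be checked by a network flow computation. The proof is a short application of known topological results and of a construction of Szabó and Tardos (2006). Its role is to mark the limits of Theorem 1. Without calipers, about $\Delta+1$ eligible controls per position in a matched set suffice. With calipers, the corresponding number is $2\Delta$. Supplementary Material S1.4 and S1.5 contain the proofs for this section.

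## 5 Discussion

Separation and control of set sizes can be achieved together with few treated units, and integer programming is not needed to achieve them. The resulting design can be used directly or supplied to a solver as a feasible starting point.

Several limitations remain. The conditions use the largest neighborhood of a control, so a few highly connected controls can make them conservative. The algorithm does not minimize covariate dissimilarity, and the proof of Theorem 2 gives no efficient algorithm. We do not know whether Condition 2 can be weakened to $|\mathcal C_t|\ge k_t(\Delta+1)-1$ for each $t$. Finally, our results concern the construction of designs. The validity of randomization inference after matching is a separate question.

---

# Supplementary Materials

## S1 Proofs

Throughout, the *neighbors* of a unit are the units close to it.

### S1.1 Proof of Theorem 1: existence and algorithm

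Start with the empty design and raise the target sizes one at a time. Every intermediate vector of targets satisfies the hypotheses, so it suffices to prove the following lemma.

**Lemma S1.** *Under the hypotheses of Theorem 1, suppose that a separated design has $|S_w|=k_w-1$ for one treated unit $w$ and $|S_t|=k_t$ for all others. Then a separated design with $|S_t|=k_t$ for every $t$ can be found in polynomial time.*

We use induction on $n_t$, for all $\Delta$ simultaneously.

A control *fits* $t$ if it has no neighbor in $S_t\cup\{t\}$. In particular, every member of $S_t$ fits $t$. For distinct treated units, draw an arc $t\to t'$ if some member of $S_t$ fits $t'$.

Given a simple directed path or cycle, we may move one such member along each arc simultaneously. The design remains separated, because each set gains at most one control and that control has no neighbor among the set's earlier members. Along a path from $t$ to $w$, this operation transfers the vacancy to $t$. Along a cycle, it preserves all sizes.

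**Step 1: Reduction to the sets that can reach the vacancy.**

Let $\mathcal A$ consist of $w$ and all treated units with a path to $w$. If an unmatched control fits some $t\in\mathcal A$, transfer the vacancy to $t$ and fill it. Otherwise, put
$$m=|\mathcal A|,\qquad A=\bigcup_{t\in\mathcal A}S_t,\qquad P=\mathcal C\setminus A,\qquad Q=\Delta+1-m.$$
The set $P$ contains an unmatched control, since $\sum_t|S_t|<n_c$. No member of $P$ fits a member of $\mathcal A$; for matched controls, this follows from the definition of $\mathcal A$. Hence:

**(P1)** Every $y\in P$ has at least $m$ neighbors in $\mathcal A\cup A$.

In particular, $m\le\Delta$ and $Q\ge1$. Since $|A|\le km-1$, Condition 2 gives:

**(P2)** $|\mathcal C_t\cap P|\ge k(\Delta+1)-1-(km-1)=kQ$ for every $t\in\mathcal T$.

An *extension* is a separated design for $\mathcal A$ alone that meets its targets and uses exactly the controls in $A\cup\{y\}$, for some $y\in P$.

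Finding an extension completes the proof. If $y$ was unmatched, we keep all sets outside $\mathcal A$ as they are. This is the only possibility when $n_t=1$. Otherwise, consider the instance with treated units $\mathcal T\setminus\mathcal A$ and controls $P\setminus\{y\}$. By (P1) and (P2), it satisfies Conditions 1 and 2 with $Q-1$ in place of $\Delta$. Its targets sum to at most $|P|-1$, and its current design has a single vacancy, left by $y$. The induction hypothesis fills that vacancy.

From now on, all arcs and paths lie within $\mathcal A$. We will rearrange $A$ among the sets indexed by $\mathcal A$ while preserving their sizes. This does not affect (P1) or (P2).

After each rearrangement, let $\mathcal A'$ be the set of units in $\mathcal A$ that still have a path to $w$, including $w$. If some $y\in P$ fits a member of $\mathcal A'$, we obtain an extension. If not, and $\mathcal A'\ne\mathcal A$, then no control outside $\bigcup_{t\in\mathcal A'}S_t$ fits a member of $\mathcal A'$. Thus (P1) and (P2) hold for $\mathcal A'$, with its own $m,A,P,Q$, and we restart with $\mathcal A'$ in place of $\mathcal A$. We may therefore assume:

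**(P3)** Every $t\in\mathcal A$ has a path to $w$, and no $y\in P$ fits any $t\in\mathcal A$.

It follows that $m\ge2$. Indeed, if $m=1$ then $Q=\Delta$. Each of the at least $kQ$ members of $\mathcal C_w\cap P$ would have a neighbor in $S_w$, whereas the members of $S_w$ have at most $(k-1)Q$ neighbors in total.

**Step 2: A group of sets with one exit.**

A *pocket* is a nonempty set $\mathcal R\subseteq\mathcal A\setminus\{w\}$ such that all arcs leaving $\mathcal R$ end at the same unit $u$, called its *exit*. We begin with the pocket $\mathcal A\setminus\{w\}$.

The exit has a path to $w$ that avoids $\mathcal R$. This is because a simple path starting at $u$ could not leave $\mathcal R$ after entering it.

Suppose that $t\in\mathcal R$, that $t\to t'$, and that every path from $t'$ to $w$ passes through $t$. Then $t'\ne u$, so $t'\in\mathcal R$. The set of units reachable from $t'$ without visiting $t$ does not contain $u$, since $u$ reaches $w$ while avoiding $t$. That set is therefore contained in $\mathcal R\setminus\{t\}$ and is a pocket with exit $t$. We replace $\mathcal R$ by it. After repeating this as needed, we may assume:

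**(P4)** If $t\in\mathcal R$ and $t\to t'$, there is a path from $t'$ to $w$ that avoids $t$.

Now let $t\in\mathcal R$, and suppose that $y\in\mathcal C_t\cap P$ has exactly one neighbor $z$ in $S_t$. If $z$ fits some $t'\in\mathcal A\setminus\{t\}$, move $z$ to $t'$, shift along the path given by (P4), and add $y$ to $S_t$. This is an extension. We may therefore also assume:

**(P5)** If $t\in\mathcal R$ and $y\in\mathcal C_t\cap P$ has exactly one neighbor $z$ in $S_t$, then $z$ fits no member of $\mathcal A\setminus\{t\}$.

**Step 3: Heavy controls.**

For $z\in A$, let $p(z)$ be its number of neighbors in $P$. It has at most $\Delta-p(z)$ neighbors in $\mathcal A\cup A$. Counting its own treated unit, it follows that
$$z\text{ fits at least }m-\Delta+p(z)=p(z)-Q+1\text{ members of }\mathcal A. \tag{S1}$$
Call $z$ *heavy* if $p(z)>Q$ and *light* otherwise. By (S1), a heavy control fits a member of $\mathcal A$ other than its own.

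For $t\in\mathcal R$, let $h_t$ be the number of heavy controls in $S_t$, and define
$$Y_t=\{y\in\mathcal C_t\cap P:\ y\text{ has no light neighbor in }S_t\}.$$
We record four facts.

(a) *We have $h_t\ge1$.* Since $t\ne w$ has a path to $w$, some $z_0\in S_t$ fits another member of $\mathcal A$. By (P3) and (P5), every member of $\mathcal C_t\cap P$ has a neighbor in $S_t\setminus\{z_0\}$. By (P2), these at most $k-1$ controls have at least $kQ$ neighbors in $P$, so one of them is heavy.

(b) *We have $|Y_t|\ge h_tQ$.* The set $S_t$ has at most $k-h_t$ light controls, each with at most $Q$ neighbors in $P$. Now apply (P2).

(c) *Every $y\in Y_t$ has at least two neighbors in $S_t$, all of them heavy.* It has at least one by (P3). Its neighbors in $S_t$ are heavy by definition, and (P5) rules out a single heavy neighbor.

(d) *Every $y\in P$ belongs to at most $Q-1$ of the sets $Y_t$.* By (P3), it has a neighbor in each of the $m$ disjoint sets $S_t\cup\{t\}$, $t\in\mathcal A$. By (c), it has a second neighbor there whenever $y\in Y_t$. This can happen at most $\Delta-m=Q-1$ times.

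**Step 4: An improving rotation.**

For $z\in A$ and $t\in\mathcal R$, let $a(z,t)$ be the number of neighbors of $z$ in $Y_t$. Define the total cost
$$\Phi=\sum_{t\in\mathcal R}\sum_{z\in S_t}a(z,t).$$

Fix $t\in\mathcal R$. By (b) and (c),
$$\sum_{z\in S_t,\ z\text{ heavy}}a(z,t)\ge2|Y_t|\ge2h_tQ.$$
By (a), some heavy $z\in S_t$ therefore has $a(z,t)\ge2Q$. In particular, $p(z)\ge2Q$.

The only unit of $\mathcal A\setminus\mathcal R$ that $z$ can fit is the exit. Hence, by (S1), $z$ fits at least $p(z)-Q\ge p(z)/2$ members of $\mathcal R$. On the other hand, (d) gives
$$\sum_{t'\in\mathcal R}a(z,t')\le(Q-1)\,p(z).$$
Consequently, $z$ fits some $t'\in\mathcal R$ with
$$a(z,t')\le2(Q-1)<a(z,t).$$
The strict inequality shows that $t'\ne t$.

Choose such a pair $(z,t')$ for every $t\in\mathcal R$. The map $t\mapsto t'$ sends $\mathcal R$ to itself and has no fixed point, so it has a cycle of length at least two. Move the chosen controls around this cycle.

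The design remains separated and all sizes are preserved. Only heavy controls have moved, and heaviness depends only on $P$ and $Q$, so every $Y_t$ is unchanged. Thus $\Phi$ strictly decreases. The union $\bigcup_{t\in\mathcal R}S_t$ and all sets outside $\mathcal R$ are also unchanged, so $\mathcal R$ is still a pocket. We now repeat the checks that lead to (P3)–(P5).

**Step 5: Termination.**

Each round either produces an extension or decreases the triple $(m,|\mathcal R|,\Phi)$ lexicographically. These are nonnegative integers with $m,|\mathcal R|\le n_t$ and $\Phi\le n_c^2$. An extension is therefore found after polynomially many rounds, each of which takes polynomial time. It is followed by at most one recursive call, on fewer treated units. This proves Lemma S1 and the first part of Theorem 1. $\square$

### S1.2 Proof of Theorem 1: sharpness

Suppose that $n_t\ge\Delta\ge1$ and $0\le N\le n_c$. Write $N=g(\Delta+1)+b$ with $0\le b\le\Delta$. Construct a network $H_N$ as follows.

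Choose a set $\mathcal T_0$ of $\Delta$ treated units. Arrange $N$ controls in $g$ disjoint cliques of size $\Delta+1$ and one clique of size $b$. Tie each of the remaining $n_c-N$ controls to every member of $\mathcal T_0$, and add no other ties.

Condition 1 holds, and every treated unit is close to at most $n_c-N$ controls. A unit in $\mathcal T_0$ can receive only controls from the cliques, and at most one from each. Every separated design therefore satisfies
$$\sum_{t\in\mathcal T_0}|S_t|\le g\Delta+b. \tag{S2}$$

Take $N=k(\Delta+1)-2$, so that $g=k-1$ and $b=\Delta-1$. The right side of (S2) is then $k\Delta-1$, which rules out a $1{:}k$ design. $\square$

### S1.3 Proofs of Corollaries 1 and 2 and Proposition 1

**Corollary 1.** Every treated unit has at least $kn_t-\Delta$ eligible controls. This number is at least $k(\Delta+1)-1$ exactly when $n_t\ge n^*$, in which case Theorem 1 applies.

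If $\Delta+1\le n_t<n^*$, use $H_N$ with $N=k(\Delta+1)-2$. Its treated units have at most $kn_t-N\le\Delta$ neighbors. If $n_t\le\Delta$, tie one control to all treated units. $\square$

**Corollary 2.** First let $e\le s+1$. Every treated unit has at least $n_c-D^*=k(\Delta+1)-1$ eligible controls, so Theorem 1 gives a separated $1{:}k$ design. Each of the $e$ remaining controls fits at least $n_t-\Delta=s+1\ge e$ treated units. They can therefore be assigned greedily to distinct sets.

Now let $e\ge s+2$. Add $n_t-e\le\Delta-1$ auxiliary controls that are close to each other and to no one else. Condition 1 still holds, and every treated unit has at least
$$(k+1)n_t-D^*=(k+1)(\Delta+1)-1$$
eligible controls. Theorem 1 gives a separated $1{:}(k+1)$ design that uses all controls. Each set contains at most one auxiliary control, and deleting these gives the required design.

For sharpness, use $H_N$ with $N=n_c-D^*-1$. If $e\le s+1$, then $N=k(\Delta+1)-2$, and S1.2 shows that the units in $\mathcal T_0$ cannot each receive $k$ controls.

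If $e\ge s+2$, then $g=k$ and $b=e-s-2$. By (S2), $\mathcal T_0$ receives at most $k\Delta+e-s-2$ controls. The other $s+1$ treated units receive at most $(k+1)(s+1)$. These two bounds sum to $n_c-1$, so some control is unused. $\square$

**Proposition 1.** Take a maximum collection of disjoint treated–control pairs that are not close. Suppose that it has $\nu$ pairs, and let $\mathcal T'$ and $\mathcal C'$ be the units left over. Maximality has two consequences. Every member of $\mathcal T'$ is close to every member of $\mathcal C'$. Also, if $(t,c)$ is a chosen pair and some member of $\mathcal C'$ is not close to $t$, then every member of $\mathcal T'$ is close to $c$.

Insert the members of $\mathcal C'$ one at a time, each into a set containing none of its neighbors. If this were impossible for some control, it would have at least $\nu+|\mathcal T'|=n_t>\Delta$ neighbors.

Then insert the members of $\mathcal T'$ in the same way. Each is close to the original control of every set that received an extra control, so it never joins such a set. If some treated unit could not be inserted, it would have a neighbor outside $\mathcal C'$ in each of the $\nu$ sets. It would then have at least $\nu+|\mathcal C'|=n_c>\Delta$ neighbors. The result is a full matching.

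If one arm has at most $\Delta$ units, a unit of the other arm may be close to all of them. This proves sharpness. $\square$

### S1.4 Proof of Corollary 3

For each treated unit $t$, let $B_t$ be the set of treated units within $\rho$-distance $r$ of $t$. Choose a maximal family of pairwise disjoint sets $B_t$. Each has at least $n^*$ members.

By maximality, every treated unit outside these sets is within $2r$ of a chosen center. Add it to that center's set. This partitions $\mathcal T$ into blocks of size at least $n^*$ and diameter at most $4r$.

Apply Corollary 1 separately to each block, together with the controls originally matched to it. The old and new treated units of any control lie in the same block, so the triangle inequality gives the bound.

For the lower bound, take an infeasible instance from Corollary 1 with $n^*-1$ treated units, and give all its units the same covariate value. Add $n^*$ treated units and $kn^*$ controls, all without ties, at a second covariate value at distance $r>0$ from the first. The radius in the corollary is then $r$, and there is a $1{:}k$ design with all distances zero. Every separated $1{:}k$ design must match some control across the two values. $\square$

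### S1.5 Proof of Theorem 2

For a finite simplicial complex $K$, let $\eta(K)$ be one plus the smallest degree in which its reduced rational homology is nonzero. Set $\eta(K)=\infty$ if there is no such degree. We use three known facts.

1. If the vertices of $K$ are partitioned into sets $V_i$, and $\eta(K[\bigcup_{i\in I}V_i])\ge|I|$ for every nonempty $I$, then some face of $K$ contains one vertex from each $V_i$. This is the topological Hall theorem of Aharoni and Haxell (2000), in the homological form of Meshulam (2001, 2003).
2. The complex of independent sets of a graph with $v$ vertices and maximum degree at most $\Delta$ has $\eta\ge v/(2\Delta)$. This follows from the total domination bound of Meshulam (2003).
3. The function $\eta$ is additive under joins, by the Künneth formula.

Let $E_t=\{c:x_{tc}>0\}$. Let $K_t$ be the complex whose faces are the sets $\{t\}\times S$, where $S\subseteq E_t$ has at most $k_t$ members and contains no close pair. Let $K$ be the join of the complexes $K_t$, with its vertices partitioned according to their control.

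Fix $I\subseteq\mathcal C$. Keeping only the faces with at most $k_t$ vertices does not change homology in degrees up to $k_t-2$. By fact 2, the restriction of $K_t$ to the controls in $I$ therefore has
$$\eta\ge\min\left\{k_t,\frac{|I\cap E_t|}{2\Delta}\right\}\ge\sum_{c\in I}x_{tc}.$$
Summing over $t$ and using fact 3, the restriction of $K$ has $\eta\ge|I|$. Fact 1 now gives a separated design that uses every control, uses only allowed pairs, and has $|S_t|\le k_t$. Since $\sum_tk_t=n_c$, equality holds for every $t$.

For sharpness, put $k=2\Delta$ and $g=2\Delta-1$. Szabó and Tardos (2006) constructed a graph of maximum degree $\Delta$ whose vertices are partitioned into $k$ parts of size $g$, such that no independent set meets every part. Take its vertices as controls and its edges as the only ties. Call these controls *special*.

To each part, add $g$ treated units and enough further controls to give $gk+1$ controls in that part. Add one more treated unit $w$. The allowed pairs are those within a part and those joining $w$ to a special control. They arise from a caliper if allowed pairs have distance one and all other pairs have distance two.

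Give each special control weight $1/g$ on $w$ and weight $(g-1)/g^2$ on each treated unit of its part. Give every other control weight $1/g$ on each treated unit of its part. All weights are at most $1/(2\Delta-1)$, each control has total weight one, and each treated unit has total weight $k$.

A $1{:}k$ design uses every control. The treated units of a part can take only $gk$ of its $gk+1$ controls, so $S_w$ must contain a special control from every part. Hence $S_w$ contains a close pair. $\square$
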